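\documentclass[a4paper]{article}
\usepackage{amssymb,amsmath,amsthm,mathrsfs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}

\begin{document}

\title{A short proof of the asymptotic observability identity\\
for the heat equation in $\R^d$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
G.~Wang, M.~Wang and Y.~Zhang proved that a solution of the heat equation in
$\R^d$ with $L^2$ initial datum equals, at time $T>0$, its Shannon--Whittaker
series on the lattice $\Z^d/N$, up to an error which decays exponentially as
$TN^2\to\infty$. They also bounded the samples, determined when the error
vanishes, and treated perturbed lattices. We give a short proof of all four
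statements. It rests on one bound for the sum of the heat kernel over a
perturbed lattice and on two uses of the Cauchy--Schwarz inequality. For the
unperturbed lattice it gives the optimal error bound, up to a factor depending
only on $d$.
\end{abstract}

\noindent\textbf{Keywords.} Heat kernel, sampling theorem, observability,
Hellinger distance

\medskip
\noindent\textbf{Mathematics Subject Classification (2020).} 35K05, 93B07, 94A20

\section{Introduction}

By the sampling theorem of Whittaker and Shannon \cite{Whittaker,Shannon} (see
also \cite{Higgins}), a band-limited function in $L^2$ can be rebuilt from its
values on a fine enough lattice. For $N>0$ and $n\in\Z^d$, put
\[
f_{N,n}(x):=\prod_{j=1}^d\frac{\sin\pi(Nx_j-n_j)}{\pi(Nx_j-n_j)},\qquad
\mathscr P_N:=\big\{f\in L^2(\R^d):
\operatorname{supp}\hat f\subset[-\pi N,\pi N]^d\big\},
\]
where $\hat f(\xi):=(2\pi)^{-d/2}\int_{\R^d}e^{-ix\cdot\xi}f(x)\dd x$. We need
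the sampling theorem in the following form, whose standard proof is recalled in
the Appendix.

\begin{theorem}\label{thm-shannon}
Let $N>0$. The family $\{N^{d/2}f_{N,n}\}_{n\in\Z^d}$ is an orthonormal basis
of $\mathscr P_N$, and $f=\sum_{n\in\Z^d}f(n/N)f_{N,n}$ in $L^2(\R^d)$ for
every $f\in\mathscr P_N$.
\end{theorem}

G.~Wang, M.~Wang and Y.~Zhang \cite{WWZ} obtained an approximate version of
this expansion, which they named the asymptotic observability identity, for
solutions of
\begin{equation}\label{heat}
\partial_tu=\Delta u\quad\text{in }(0,\infty)\times\R^d,\qquad
u(0,\cdot)=u_0\in L^2(\R^d).
\end{equation}

In what follows, $\|\cdot\|$ is the norm of $L^2(\R^d)$ and $\|\cdot\|_{l^2}$
is that of $l^2(\Z^d)$. The index $n$ runs over $\Z^d$, and $C$ stands for
positive constants depending only on $d$. Point values are those of continuous
representatives. The solution of \eqref{heat} is $u(t,\cdot)=e^{t\Delta}u_0$.
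For $t>0$, the operator $e^{t\Delta}$ multiplies Fourier transforms by
$e^{-t|\xi|^2}$, and it is the convolution with the probability density
\[
G_t(x):=(4\pi t)^{-d/2}e^{-|x|^2/(4t)}.
\]

Our purpose is to give a simple proof of the main theorem of \cite{WWZ}.

\begin{theorem}[{\cite[Theorem 1.2]{WWZ}}]\label{thm-main}
There is $C=C(d)>0$ such that the following statements hold for all $T>0$,
$N>0$ and all solutions $u$ of \eqref{heat}. The series in them converge in
$L^2(\R^d)$.

\smallskip\noindent
(i) The error $R:=u(T,\cdot)-\sum_nu(T,n/N)f_{N,n}$ satisfies
\begin{equation}\label{main-i}
\|R\|\le C\big(1+(TN^2)^{-\frac d4}\big)e^{-TN^2}\|u_0\|.
\end{equation}
(ii) The samples satisfy
\begin{equation}\label{main-ii}
\big\|\{u(T,n/N)\}_n\big\|_{l^2}
\le C\big(1+(TN^2)^{\frac d4}\big)T^{-\frac d4}\|u_0\|.
\end{equation}
(iii) One has $R=0$ if and only if $u_0\in\mathscr P_N$.

\smallskip\noindent
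(iv) Let $\varepsilon\in(0,1)$, and let $\lambda_n\in\R^d$ satisfy
$|\lambda_n-n/N|\le\varepsilon/N$ for all $n$. Then the error
$\widetilde R:=u(T,\cdot)-\sum_nu(T,\lambda_n)f_{N,n}$ satisfies
\begin{equation}\label{main-iv}
\|\widetilde R\|\le C\Big(\varepsilon+\big(1+(TN^2)^{-\frac12}\big)
(TN^2)^{-\frac d4}e^{-TN^2}\Big)\|u_0\|.
\end{equation}
\end{theorem}

The following notes describe the proof and its relation to earlier work.

\begin{itemize}
\item[(a1)] The only earlier proof of Theorem \ref{thm-main} that we know is
the one in \cite[Section 2]{WWZ}, which passes through seven auxiliary
statements. It controls the samples by Sobolev norms, using cutoff functions, a
product estimate in $H^s$, the Sobolev embedding and a covering argument. For
(iv) it adds gradient estimates at high frequencies and, at low frequencies, a
multivariate version of a perturbation lemma for band-limited functions from
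\cite{Young}. That route also leads to an expansion of general functions in
$H^s(\R^d)$, $s>d/2$, which we do not consider.

\item[(a2)] We use instead that a sample $u(t,x)$ is the mean of $u_0$ with
respect to the density $G_t(x-\cdot)$. By the Cauchy--Schwarz inequality, the
square of one sample, or of the difference of two samples, is controlled by
such means of $|u_0|^2$. It remains to sum the densities over the sampling
points, and this amounts to counting integers in an interval. No Sobolev space
and no derivative of $u$ enters, and the perturbation of the lattice is handled
at all frequencies at once.

\item[(a3)] The tools are classical. Lemma \ref{lem-sum} is an instance of the
Schur test, and summing the local suprema of a kernel is a standard device in
nonuniform sampling (see \cite{AG}). M.~Wang, C.~Zhang and L.~Zhang \cite{WZZ}
used local suprema of the heat kernel to bound lattice samples of nonnegative
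solutions from below. Lemma \ref{lem-diff} uses the usual bound for a difference
of expectations by the Hellinger distance (see, for instance,
\cite[Section 6]{Stuart}). From \cite{WWZ} we keep the frequency splitting which
produces the formula for $R$, and the use of part of the time interval to damp
high frequencies. The error $R$ can also be studied by the classical aliasing
method, which periodizes the Fourier transform (see \cite{Brown,Higgins}). That
method relies on an exact lattice, so (iv) would need a separate argument. Here
one kernel bound serves (i), (ii) and (iv).

\item[(a4)] Under the same assumptions, the proof gives
\begin{align}
\|R\|&\le C\big(1+(TN^2)^{-\frac d4}\big)e^{-\pi^2TN^2}\|u_0\|,
\label{sharp-i}\\
\|\widetilde R\|&\le C\big(1+(TN^2)^{-\frac d4}\big)
\big(e^{-\pi^2TN^2}+\varepsilon(TN^2)^{-\frac12}\big)\|u_0\|,
\label{sharp-iv}
\end{align}
which imply \eqref{main-i} and \eqref{main-iv}. The bound \eqref{sharp-i} is
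optimal for all $T$ and $N$, up to the value of $C(d)$ (see Remark
\ref{rem-sharp}).
\end{itemize}

Section \ref{sec-proof} contains the two lemmas and the proof of Theorem
\ref{thm-main}. The Appendix proves Theorem \ref{thm-shannon}.

\section{Proof of the main result}\label{sec-proof}

For $t>0$ we write $A(t):=(1+t^{-1/2})^{d/2}$.

\subsection{Some estimates on the heat kernel and the samples}

The first lemma will give (ii) when applied to $u_0$, and (i) when applied to
the high frequencies of the solution.

\begin{lemma}\label{lem-sum}
Let $t>0$, and let $\lambda_n\in\R^d$ satisfy $|\lambda_n-n|\le1$ for all $n$.
Then
\begin{align}
\sum_nG_t(\lambda_n-y)&\le A(t)^2&&\text{for all }y\in\R^d,\label{kernel}\\
\big\|\{(e^{t\Delta}g)(\lambda_n)\}_n\big\|_{l^2}&\le A(t)\|g\|
&&\text{for all }g\in L^2(\R^d).\label{samples}
\end{align}
\end{lemma}

\begin{proof}
Put $a:=(4\pi t)^{-1/2}$ and $\varphi(r):=a\,e^{-(|r|-1)_+^2/(4t)}$ for
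$r\in\R$, where $b_+:=\max\{b,0\}$. This is the one-dimensional heat kernel
with a flat top of height $a$ and width $2$ inserted, so $\int_\R\varphi=1+2a$.
The $j$-th coordinate of $\lambda_n-y$ has modulus at least $(|n_j-y_j|-1)_+$.
Hence
\[
\sum_nG_t(\lambda_n-y)\le\sum_n\prod_{j=1}^d\varphi(n_j-y_j)
=\prod_{j=1}^d\sum_{k\in\Z}\varphi(k-y_j).
\]
For $0<\sigma<a$ the set $I_\sigma:=\{\varphi>\sigma\}$ is an interval, so it
contains at most $|I_\sigma|+1$ points of $\Z-y_j$. Integrating in $\sigma$ and
using $3<\sqrt{4\pi}$, we get
\[
\sum_{k\in\Z}\varphi(k-y_j)\le\int_0^a(|I_\sigma|+1)\dd\sigma
=1+3a\le1+t^{-1/2}.
\]
This proves \eqref{kernel}. Since $\int G_t=1$, the Cauchy--Schwarz inequality
gives
\[
|(e^{t\Delta}g)(\lambda_n)|^2\le\int_{\R^d}G_t(\lambda_n-y)|g(y)|^2\dd y.
\]
Summing over $n$ and using \eqref{kernel}, we obtain \eqref{samples}.
\end{proof}

\subsection{Stability of the samples}

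The second lemma is needed only for (iv).

\begin{lemma}\label{lem-diff}
Let $t>0$, and let $\lambda_n\in\R^d$ satisfy $|\lambda_n-n|\le\varepsilon\le1$
for all $n$. Then for all $g\in L^2(\R^d)$,
\[
\big\|\{(e^{t\Delta}g)(\lambda_n)-(e^{t\Delta}g)(n)\}_n\big\|_{l^2}
\le\frac{\varepsilon}{\sqrt{2t}}\,A(t)\|g\|.
\]
\end{lemma}

\begin{proof}
Put $p_n:=G_t(\lambda_n-\cdot)$ and $q_n:=G_t(n-\cdot)$. By the parallelogram
law,
\[
\sqrt{p_nq_n}=e^{-|\lambda_n-n|^2/(16t)}\,
G_t\Big(\frac{\lambda_n+n}{2}-\cdot\Big),
\]
and therefore
\[
\int_{\R^d}\big(\sqrt{p_n}-\sqrt{q_n}\big)^2\dd y
=2-2e^{-|\lambda_n-n|^2/(16t)}\le\frac{\varepsilon^2}{8t}.
\]
Write $p_n-q_n=(\sqrt{p_n}-\sqrt{q_n})(\sqrt{p_n}+\sqrt{q_n})$. The
Cauchy--Schwarz inequality gives
\[
\Big|\int_{\R^d}(p_n-q_n)g\dd y\Big|^2
\le\frac{\varepsilon^2}{8t}\int_{\R^d}\big(\sqrt{p_n}+\sqrt{q_n}\big)^2|g|^2\dd y
\le\frac{\varepsilon^2}{4t}\int_{\R^d}(p_n+q_n)|g|^2\dd y.
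\]
The lemma follows on summing over $n$, since $\sum_n(p_n+q_n)\le2A(t)^2$ by
\eqref{kernel}.
\end{proof}

\subsection{Proof of Theorem \ref{thm-main}}

\begin{proof}[Proof of Theorem \ref{thm-main}]
It suffices to treat $N=1$. Indeed, the dilation $g\mapsto g(\cdot/N)$ sends
$f_{N,n}$ to $f_{1,n}$, maps $\mathscr P_N$ onto $\mathscr P_1$, and multiplies
$L^2$ norms by $N^{d/2}$. So the general case is the case $N=1$ for the solution
$u(t/N^2,x/N)$, the time $TN^2$ and the points $N\lambda_n$.

Let $N=1$ and $s:=\min\{T,1\}$. Then
\begin{equation}\label{A}
A(T)\le A(s)\le2^{d/2}s^{-d/4}\qquad\text{and}\qquad s^{-d/4}\le1+T^{-d/4}.
\end{equation}
By \eqref{samples}, both series in the theorem have coefficients in $l^2$. They
converge in $L^2(\R^d)$ because the $f_{1,n}$ are orthonormal.

\medskip
(i) Write $u_0=g+h$, where $g\in\mathscr P_1$ and $\hat h=0$ on $[-\pi,\pi]^d$.
By Plancherel's theorem,
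\begin{equation}\label{decay}
\|e^{t\Delta}h\|\le e^{-\pi^2t}\|u_0\|\qquad\text{for all }t\ge0.
\end{equation}
Put $w:=e^{T\Delta}h$. The function $e^{T\Delta}g$ lies in $\mathscr P_1$, so it
equals its sampling series by Theorem \ref{thm-shannon}. Thus
$R=w-\sum_nw(n)f_{1,n}$. Since $w$ is orthogonal to $\mathscr P_1$,
\begin{equation}\label{pyth}
\|R\|^2=\|w\|^2+\sum_n|w(n)|^2.
\end{equation}
We apply \eqref{samples}, with $t=s$ and $\lambda_n=n$, to
$w=e^{s\Delta}(e^{(T-s)\Delta}h)$. Together with \eqref{decay}, \eqref{A} and
$s\le1$, this gives
\begin{equation}\label{R}
\|R\|\le\big(e^{-\pi^2T}+A(s)e^{-\pi^2(T-s)}\big)\|u_0\|
\le Cs^{-d/4}e^{-\pi^2T}\|u_0\|.
\end{equation}
By \eqref{A}, we obtain \eqref{sharp-i}, and hence \eqref{main-i}.

\medskip
(ii) By \eqref{samples} and \eqref{A},
$\|\{u(T,n)\}_n\|_{l^2}\le2^{d/2}(1+T^{-d/4})\|u_0\|$. This is \eqref{main-ii}.

\medskip
(iii) By \eqref{pyth} and the continuity of $w$, we have $R=0$ if and only if
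$w=0$. Since $\hat w=e^{-T|\xi|^2}\hat h$, this is equivalent to $h=0$, that is,
to $u_0\in\mathscr P_1$.

\medskip
(iv) By orthonormality,
$\|\widetilde R-R\|=\|\{u(T,\lambda_n)-u(T,n)\}_n\|_{l^2}$. So Lemma
\ref{lem-diff}, \eqref{A} and \eqref{R} give
\[
\|\widetilde R\|\le Cs^{-d/4}\big(e^{-\pi^2T}+\varepsilon T^{-1/2}\big)\|u_0\|,
\]
and in particular \eqref{sharp-iv}. If $T\ge1$, then $s=1$ and the bracket is at
most $CT^{-d/4}e^{-T}+\varepsilon$. If $T<1$, then $s=T$ and the bracket is at
most $1+T^{-1/2}\le(1+T^{-1/2})e^{1-T}$. In both cases \eqref{main-iv} follows.
\end{proof}

\begin{remark}\label{rem-sharp}
We check that \eqref{sharp-i} is optimal. By scaling, take $N=1$. Fix $T>0$ and
let $E:=\sup_{u_0\ne0}\|R\|/\|u_0\|$. If $\delta>0$ and $\hat u_0$ is supported
in the nonempty open set $\{\xi:\xi_1>\pi,\ |\xi|<\pi+\delta\}$, then
\eqref{pyth} gives $\|R\|\ge\|w\|\ge e^{-(\pi+\delta)^2T}\|u_0\|$. Hence
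$E\ge e^{-\pi^2T}$.

Next take $u_0=G_T$. Then $u(T,0)=\|u_0\|^2=(8\pi T)^{-d/2}$, and
\[
u(T,0)\le\|\{u(T,n)\}_n\|_{l^2}=\|u(T,\cdot)-R\|\le(1+E)\|u_0\|.
\]
Hence $(8\pi T)^{-d/4}e^{-\pi^2T}\le(1+E)e^{-\pi^2T}\le2E$. The two lower bounds
for $E$ give
\[
(1+T^{-d/4})e^{-\pi^2T}\le\big(1+2(8\pi)^{d/4}\big)E.
\]
\end{remark}

\section{Appendix}

\begin{proof}[Proof of Theorem \ref{thm-shannon}]
Let $Q:=[-\pi N,\pi N]^d$. The functions
$e_n(\xi):=(2\pi N)^{-d/2}e^{-in\cdot\xi/N}\chi_Q(\xi)$ form the trigonometric
orthonormal basis of $L^2(Q)$. Integrating in each variable, one finds that the
inverse Fourier transform of $e_n$ is $N^{d/2}f_{N,n}$. The first assertion now
follows from Plancherel's theorem. By Fourier inversion, the $n$-th coefficient
of $f\in\mathscr P_N$ in this basis is
$\int_Q\hat f\,\overline{e_n}\dd\xi=N^{-d/2}f(n/N)$, which gives the second
assertion.
\end{proof}

\end{document}
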